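\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Mm}{\mathfrak{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator*{\argmin}{argmin}

\title{Additive Regression at the Minimax Rate of Every Design\\ via a Filtered SALSA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An additive model of order $d$ in $D$ variables has $M=\binom Dd$ components. Kandasamy and Yu bounded the excess risk of their estimator SALSA for this model through the spectra of the individual components. The difficulty of the problem, however, depends on the joint law of the covariates. We show that SALSA, preceded by a linear filtering of the responses, attains the minimax risk of \emph{every} covariate law without knowing that law. The guarantee holds up to an absolute constant factor and an additive term of order $A^2\log(n)/n$, where $A$ is the RKHS bound on the sup norm of the regression function. We also show that no estimator can improve this term in general. No density, compatibility or eigenfunction condition is needed, and the components may be bounded jointly or one at a time. The main step is a lower bound on the minimax risk by Kolmogorov widths. It holds for every compact symmetric convex class whose support function has cotype 2, and it loses no logarithmic factor.
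\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in\R^D\times\R$. We wish to estimate $f_*(x)=\E[Y|X=x]$ in $L^2(P)$, where the \emph{design} $P$ is the law of $X$. Smoothness alone gives poor rates when $D$ is large. An additive model of order $d$ assumes further that $f_*$ is a sum of $M=\binom Dd$ functions of $d$ coordinates each.

Kandasamy and Yu \cite{ky} fit this model by kernel ridge regression with a sum of $M$ kernels, a method they call SALSA. Suppose that the squared RKHS norms of the components sum to at most $B^2$, the noise variance is at most $\sigma^2$, and the eigenfunctions satisfy a moment condition. Their main theorem bounds the excess risk by
\begin{equation}\label{eq:ky}
M\Big(20\lambda B^2+\frac{12\sigma^2\gamma(\lambda)}{n}+\chi\Big).
\end{equation}
Here $\lambda$ is the penalty, $\gamma(\lambda)$ is the sum of the effective dimensions of the components, and $\chi$ is a remainder. For components of smoothness $s$ this yields the rate $D^{2d}n^{-2s/(2s+d)}$.

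The bound \eqref{eq:ky} sees $P$ only through its $d$-dimensional marginals. When $d=1$, it cannot tell $D$ independent covariates from $D$ nearly identical ones. Even a version that is sharp for the least favourable design would share this defect. We therefore compare an estimator, at each $P$, with the best estimator that could be built \emph{knowing} $P$.

This paper has \textbf{two main messages}. The difficulty of additive regression under any design is measured by how well the class can be approximated by linear subspaces of $L^2(P)$. And one estimator, close to SALSA, adapts to this difficulty. Our contributions are as follows.
\begin{enumerate}
\item We introduce filtered SALSA and prove that, for every $P$, its risk is at most an absolute constant times the minimax risk at $P$, plus a remainder of order $\log(n)/n$ (Theorem~\ref{thm:main}). The multiplicative constant is free of $D$, $d$ and the kernels.
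\item We prove the underlying lower bound for all classes whose support function has cotype 2 (Theorem~\ref{thm:cotype}). Adding components does not increase the cotype constant, however they are correlated.
\item We show that the remainder, including its logarithm, is a necessary price for not knowing $P$ (Theorem~\ref{thm:price}).
\item We derive explicit rates. They remove the factor $M$ and the eigenfunction condition from \eqref{eq:ky}, and give a spectral formula for all exchangeable designs (Theorem~\ref{thm:rates}).
\end{enumerate}

\subsection*{Related Work}

For bounded kernels, Mourtada and Rosasco \cite{mr} bound the risk of ridge regression by the effective dimension, with no eigenfunction condition. Applied to the sum kernel, their result already removes the factor $M$ from \eqref{eq:ky}, so we do not claim that improvement as new. Bounds of this form can exceed the minimax risk of a given design by a power of $n$; see Section~\ref{sec:examples}.

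Minimax rates for additive models with many components are given in \cite{rwy,yt,bfm}, with lower bounds for independent or otherwise regular designs. Ferrere, Gamboa and Loubes \cite{fgl} treat first order models with unknown dependent designs, for density-weighted smoothness classes. They require a joint density bounded above and below uniformly in $D$, and name the relaxation of this condition as an important direction.

For a single RKHS ball, which is an ellipsoid, the optimality of linear methods goes back to Pinsker \cite{pinsker}. Pathak, Wainwright and Xiao \cite{pwx} characterise the minimax risk over an ellipsoid under a given random design. The usual additive class, with each component in its own ball, is instead a Minkowski sum of ellipsoids in arbitrary relative position. It need not be orthosymmetric, so the constant factor theory of Donoho, Liu and MacGibbon \cite{dlm} does not apply.

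The closest result to ours is due to Juditsky and Nemirovski \cite{jn}. For fixed design and a family of sets containing these sums, they compute a linear estimator by semidefinite programming. They prove it optimal up to a logarithmic factor, which grows with the number of constraints, here $M$. Our filter is an estimator of their type. They allow general quadratic losses; for prediction loss we remove the logarithm, and we pass to unknown random designs. Related guarantees with logarithmic losses hold for polytopes \cite{jz} and type 2 bodies \cite{neykov}. For general bounded convex classes, local entropy characterises the minimax rate \cite{yb,pn}, but the associated estimators use $P$ and search over packings.

Comparisons between widths and entropy or volume numbers under type and cotype conditions are classical in Banach space theory \cite{gks,ptj}. Our Lemma~\ref{lem:packing} is in that tradition. What we need from it is a \emph{local} packing at one prescribed scale, with no regularity assumption on the sequence of widths.

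\section{Preliminaries}

Let $\X\subset\R^D$ be compact and let $P$ be any probability measure on $\X$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm, $\|\cdot\|_n$ for its empirical version, $|\cdot|$ for the Euclidean norm, and $\mathbf f=(f(X_i))_{i\le n}$. The excess risk of $f$ is $\|f-f_*\|_P^2$. The only assumption on the noise is $\mathrm{Var}(Y|X)\le\sigma^2$, with $\sigma>0$.

Index the $d$-subsets of the coordinates by $j=1,\dots,M$. Let $k_j$ be a continuous positive semidefinite kernel acting on the $j$th subset, with RKHS $\Hc_j$. The RKHS $\Hc$ of $k=\sum_jk_j$ has the norm $\|f\|_\Hc^2=\min\{\sum_j\|f_j\|_{\Hc_j}^2:f=\sum_jf_j\}$ \cite{aronszajn}. Put $\kappa=\sup_xk(x,x)$. Let $T_j$ and $T=\sum_jT_j$ be the integral operators of $k_j$ and $k$ on $L^2(P)$, with decreasing eigenvalues $(\mu^{(j)}_\ell)_{\ell\ge1}$ and $(\mu_\ell)_{\ell\ge1}$. The quantity in \eqref{eq:ky} is $\gamma(\lambda)=\sum_j\tr T_j(T_j+\lambda)^{-1}$.

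\textbf{Additive classes:} For $B>0$ and $2\le p\le\infty$, let
\[
\F_p=\Big\{\sum_{j=1}^Mf_j:\ \Big(\frac1M\sum_{j=1}^M\|f_j\|_{\Hc_j}^p\Big)^{1/p}\le\frac B{\sqrt M}\Big\}.
\]
Then $\F_\infty\subset\F_p\subset\F_2$. The class $\F_2$ is the ball of radius $B$ in $\Hc$, as in \cite{ky}. In $\F_\infty$ each component has norm at most $B/\sqrt M$. Every $f\in\F_2$ satisfies $\|f\|_\infty^2\le\kappa B^2$.

\textbf{Benchmarks:} For a class $\F$ and an estimator $\tilde f$, define
\[
\Risk(\tilde f,P)=\sup\E\|\tilde f-f_*\|_P^2,\qquad \Mm_n(P)=\inf_{\tilde f}\Risk(\tilde f,P).
\]
The supremum is over $f_*\in\F$ and all admissible noise laws. The infimum includes estimators that depend on $P$. Finally, let
\begin{equation}\label{eq:rho}
\rho_n(P)=\inf_V\Big\{\sup_{f\in\F}\|f-\Pi_Vf\|_P^2+\frac{\sigma^2\dim V}n\Big\},
\end{equation}
where $V$ ranges over the finite dimensional subspaces of $L^2(P)$, including $\{0\}$, and $\Pi_V$ is the orthogonal projection. For fixed $\dim V$, the infimum of the first term is a squared Kolmogorov width of $\F$.

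\section{Filtered SALSA}

\subsection{The Filter}

Fix a class $\F\subset\F_2$. From the covariates alone, we compute
\begin{equation}\label{eq:filter}
\hat W=\argmin_{W\in\R^{n\times n}}\Phi(W),\qquad
\Phi(W)=\frac1n\Big(\sup_{f\in\F}|(I-W)\mathbf f|^2+\sigma^2\tr WW^\top\Big).
\end{equation}
The minimiser is unique because $\Phi$ is strongly convex. We then run SALSA, in constrained form, on the filtered responses:
\begin{equation}\label{eq:est}
\hat f=\argmin_{\|g\|_\Hc\le B}\ \sum_{i=1}^n\big((\hat WY)_i-g(X_i)\big)^2,
\end{equation}
taking the solution of least norm. By Lagrange duality this is the SALSA fit with a data dependent penalty $\lambda\ge0$. In particular $\hat f$ is additive of order $d$. It uses $\F$, $B$ and $\sigma$, but not $P$.

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for $\F=\F_p$, for all $p\in[2,\infty]$, all $n,D,d,B,\sigma$, all kernels $k_j$ and every design $P$.
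\begin{enumerate}
\item[(i)] $c\,\rho_n(P)\le\Mm_n(P)\le(1+\kappa B^2/\sigma^2)\,\rho_n(P)$.
\item[(ii)] Filtered SALSA satisfies
\begin{equation}\label{eq:main}
\Risk(\hat f,P)\le3\rho_n(P)+144\,\frac{\kappa B^2\log(en)}n
\le\frac3c\,\Mm_n(P)+144\,\frac{\kappa B^2\log(en)}n .
\end{equation}
\end{enumerate}
\end{theorem}

Thus $\hat f$ is minimax up to an absolute constant, simultaneously at all designs whose minimax risk is at least $\kappa B^2\log(en)/n$. For regular designs the remainder can be much smaller; see \eqref{eq:refined}. The upper bounds are proved in Appendix~\ref{app:upper}.

For $p=2$ the lower bound is the classical one for ellipsoids. For $p>2$ the usual construction, which perturbs each component separately, breaks down because correlated components can cancel. We use the following property instead.

\begin{definition}
A seminorm $h$ has \emph{cotype 2 with constant $\beta\ge1$} if, for all finite families $(v_i)$ and independent standard Gaussians $(g_i)$,
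\[
\Big(\sum_ih(v_i)^2\Big)^{1/2}\le\beta\,\E\,h\Big(\sum_ig_iv_i\Big).
\]
\end{definition}

\begin{theorem}\label{thm:cotype}
Let $\F\subset L^2(P)$ be compact, convex and symmetric. If its support function $h_\F(v)=\sup_{f\in\F}\ip fv_P$ has cotype 2 with constant $\beta$, then
\[
\Mm_n(P)\ge\frac{\rho_n(P)}{3840\,(36\beta)^4},
\]
already for $N(0,\sigma^2)$ noise. Each $\F_p$ with $p\ge2$ satisfies these hypotheses with $\beta=\sqrt{\pi/2}$, for every $P$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, has three steps. A determinant maximisation in the manner of Kiefer and Wolfowitz \cite{kw} produces a good subspace and a Gaussian vector. Cotype shows that the class is wide in the direction of this vector. Gordon's escape theorem \cite{gordon} and a covering argument then show that a fixed fraction of this width comes from a small neighbourhood of zero, where Fano's inequality applies.

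\begin{remark}
The components need not range over Hilbert balls. Let $\X=[0,1]^D$ and replace $\|\cdot\|_{\Hc_j}$ in the definition of $\F_p$ by the H\"older norm of a non-integer order $s$. The H\"older space on $[0,1]^d$ is a quotient of a space isomorphic to $\ell_\infty$ \cite{meyer}. Its dual therefore embeds in an $L^1$ space and has cotype 2. By Lemma~\ref{lem:sums}, Theorem~\ref{thm:cotype} applies with $\beta$ depending only on $s$ and $d$. If $s>d/2$, this class lies in a ball of radius $C_{s,d}B$ for a sum of Sobolev kernels. The upper bounds use only such an inclusion, so Theorem~\ref{thm:main} holds with constants depending on $s$ and $d$.
\end{remark}

Next we show that the remainder in \eqref{eq:main} cannot be replaced by a term of smaller order, whatever constant multiplies $\Mm_n(P)$.

\begin{theorem}\label{thm:price}
For every $C\ge1$ there is $c_C>0$ with the following property. For all large $n$ there is a first order model with $\kappa B^2=\sigma^2=1$ in which, for every $p\in[2,\infty]$ and every estimator $\tilde f$, some design $P$ satisfies
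\[
\Risk(\tilde f,P)\ge C\,\Mm_n(P)+c_C\frac{\log n}n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:price}. Our last theorem, proved in Appendix~\ref{app:rates}, evaluates $\rho_n(P)$.

\begin{theorem}\label{thm:rates}
Let $\F=\F_p$ with $p\in[2,\infty]$, and put $\bar\rho_n(P)=\min_{r\ge0}\{B^2\mu_{r+1}+\sigma^2r/n\}$.
\begin{enumerate}
\item[(i)] For every $\lambda>0$, $\ \rho_n(P)\le\bar\rho_n(P)\le\lambda B^2+2\sigma^2\gamma(\lambda)/n$.
\item[(ii)] If $\mu^{(j)}_\ell\le\ell^{-2s/d}$ for all $j,\ell$, with $s>d/2$, then $\rho_n(P)\le C_{s/d}\,B^{\frac{2d}{2s+d}}(\sigma^2M/n)^{\frac{2s}{2s+d}}$.
\item[(iii)] If $\mu^{(j)}_\ell\le ae^{-\alpha\ell^2}$ for all $j,\ell$, then $\rho_n(P)\le\big(B^2+C_\alpha\sigma^2M\sqrt{\log(e+an)}\big)/n$.
\item[(iv)] Suppose that $\X$ and $P$ are invariant under permutations of the coordinates. Suppose also that all $k_j$ are copies of one kernel that is invariant under permutations of its $d$ coordinates. Then $\rho_n(P)\ge\bar\rho_n(P)/\pi$.
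\end{enumerate}
\end{theorem}

To compare with \cite{ky}, take $k_j\le1$ and $B,\sigma$ of order one. Under the two eigendecays considered there, \eqref{eq:main} gives $(M/n)^{2s/(2s+d)}+M\log(en)/n$ and $M/n$, the latter up to logarithms. The rates in \cite{ky} carry the factor $D^{2d}\ge M^2$ in both cases. Part (iv) says that under an exchangeable design, $\F_\infty$ has the same value of $\rho_n$ as the larger ball $\F_2$, up to a factor $\pi$.

\subsection{Practical Considerations}

The proof of \eqref{eq:main} uses one property of the filter: $\Phi(\hat W)\le\Phi(W)$ for all orthogonal projections $W$. If this holds only up to a constant factor, then only the constants in \eqref{eq:main} change.

\textbf{The class $\F_2$:} Let $\hat\mu_1\ge\dots\ge\hat\mu_n$ be the eigenvalues of the Gram matrix of $k$, and set $\hat\mu_{n+1}=0$. It suffices to project on the $r$ leading eigenvectors, with $r$ minimising $B^2\hat\mu_{r+1}+\sigma^2r$. For the elementary symmetric polynomial kernels of \cite{ky}, the cost is of the same order as that of SALSA.

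\textbf{The classes $\F_p$:} Factor the Gram matrix of $k_j$ as $L_jL_j^\top$ and put $L=[L_1\cdots L_M]$. Replace the supremum in \eqref{eq:filter} by the maximum of $\tr[(I-W)LZL^\top(I-W)^\top]$ over block matrices $Z\succeq0$ with $(M^{-1}\sum_j(\tr Z_{jj})^{p/2})^{2/p}\le B^2/M$. This maximum is at least the supremum, and by Lemma~\ref{lem:round} it is at most $\pi/2$ times the supremum. The filter is then found by a convex program of size polynomial in $n$ and $M$.

\section{Examples}\label{sec:examples}

\textbf{Effective dimension bounds can be loose.} Let $d=1$, $k_j(x,x')=x_jx'_j$, $D=n$, $B^2=1/D$ and $\sigma=1$, and let $P$ be uniform on $\X=\{\pm1\}^D$. Then $T$ has $D$ eigenvalues equal to one. For every $\lambda$,
\[
\lambda B^2+\frac{\tr T(T+\lambda)^{-1}}n=\frac\lambda n+\frac1{1+\lambda}\ge\frac1{\sqrt n}.
\]
In contrast $\rho_n(P)\le1/n$, and \eqref{eq:main} is of order $\log(en)/n$.

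\textbf{Covariates with a common factor.} Let $d=1$, $\sigma=1$ and $k_j(x,x')=\sum_{\nu\in\mathbb Z\setminus\{0\}}\nu^{-4}e^{2\pi\mathrm i\nu(x_j-x'_j)}$, the periodic cubic spline kernel. Let each component lie in the unit ball, so that $\F=\F_\infty$ and $B^2=D$. Let the $j$th coordinate of $X$ be $U+tg_j$ modulo one. Here $U$ is uniform on $[0,1]$, the $g_j$ are standard Gaussians, all are independent, and $0\le t\le1$. Uniformly over $t$ and $2\le D\le n^{1/9}$,
\begin{equation}\label{eq:example}
\Mm_n(P)\asymp\Risk(\hat f,P)\asymp D^{2/5}n^{-4/5}+D\min\big\{(t/n)^{2/3},\,n^{-4/5}\big\}.
\end{equation}
The calculation is in Appendix~\ref{app:rates}. All these designs have the same marginals, so the leading terms of \eqref{eq:ky} do not depend on $t$. The true rate moves from $D^{2/5}n^{-4/5}$ to $Dn^{-4/5}$ through a regime with exponent $2/3$, and $\hat f$ attains it without knowing $t$.

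\section{Conclusion}

Filtering the responses makes SALSA minimax for each design separately, up to an absolute constant and a remainder that is necessary in general. The constant is free of the dimension because cotype is preserved when components are added. We have not optimised this constant, and the value we obtain is too large for numerical use. The estimator also takes the class and the noise level as inputs. It remains open to obtain the same guarantee while adapting to $d$, $B$ and $\sigma$.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:cotype}: The Lower Bound at Every Design}\label{app:lower}

We use two lemmas, which are proved at the end of this section.

\begin{lemma}\label{lem:sums}
Let $h_1,h_2,\dots$ be seminorms of cotype 2 with constant $\beta$, and let $1\le q\le2$. If $h=(\sum_jh_j^q)^{1/q}$ is finite, then it has cotype 2 with constant $\beta$.
\end{lemma}

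\begin{lemma}\label{lem:packing}
Let $K\ne\{0\}$ be a compact, convex, symmetric subset of $\R^m$ whose support function has cotype 2 with constant $\beta$. Put $\epsilon=1/(36\beta)$. There is a real number $N>0$ with both of the following properties.
\begin{enumerate}
\item[(a)] Some subspace $V$ has $\dim V\le2N$ and $\sup_{u\in K}|u-\Pi_Vu|^2\le2N$.
\item[(b)] There are $J\ge2$ points $u_1,\dots,u_J\in K$ with $\log J\ge\epsilon^2N/2$, $\ |u_i|^2\le2N$, and $|u_i-u_{i'}|^2\ge\epsilon^2N$ for $i\ne i'$.
\end{enumerate}
\end{lemma}

\subsection{Additive Classes}

The summation map $\bigoplus_j\Hc_j\to L^2(P)$ is Hilbert--Schmidt, and $\F_p$ is the image of a weakly compact, convex, symmetric set. Hence $\F_p$ is compact, convex and symmetric. Let $(e_{ja})_a$ be an orthonormal basis of $\Hc_j$, and let $q\in[1,2]$ be conjugate to $p$. By duality,
\[
h_{\F_p}(v)=BM^{1/p-1/2}\Big(\sum_j\Big(\sum_a\ip{e_{ja}}v_P^2\Big)^{q/2}\Big)^{1/q}.
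\]
Each seminorm $|\ip{e_{ja}}\cdot_P|$ has cotype 2 with constant $\sqrt{\pi/2}$, since $\E|g_1|=\sqrt{2/\pi}$. Two applications of Lemma~\ref{lem:sums} prove the last sentence of the theorem.

\subsection{Reduction to Testing}

Write $\rho=\rho_n(P)$ and $\tau=\sigma^2/n$. We may assume $\rho>0$. By compactness there is a finite dimensional $E\subset L^2(P)$ with $\sup_{f\in\F}\|f-\Pi_Ef\|_P^2\le\rho/5$. Put $K=\tau^{-1/2}\Pi_E\F$. Its support function is the restriction of $\tau^{-1/2}h_\F$ to $E$, so it has cotype 2 with constant $\beta$. Also $K\ne\{0\}$, since otherwise $V=\{0\}$ in \eqref{eq:rho} would give $\rho\le\rho/5$.

Apply Lemma~\ref{lem:packing}. Using the subspace from (a) in \eqref{eq:rho} gives $\rho\le\rho/5+4\tau N$, that is,
\begin{equation}\label{eq:rhoN}
\rho/5\le\tau N.
\end{equation}
For the points in (b), choose $f_i\in\F$ with $\Pi_Ef_i=\sqrt\tau\,u_i$. Then $\|f_i\|_P^2\le3\tau N$ by \eqref{eq:rhoN}, and $\|f_i-f_{i'}\|_P^2\ge\epsilon^2\tau N$ for $i\ne i'$.

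Let $\theta=\epsilon/\sqrt{48}$. Let $Q_i$ be the law of the sample when $f_*=\theta f_i\in\F$ and the noise is $N(0,\sigma^2)$. Then
\[
\mathrm{KL}(Q_i\|Q_{i'})=\frac{\theta^2\|f_i-f_{i'}\|_P^2}{2\tau}\le6\theta^2N=\frac{\epsilon^2N}8\le\frac{\log J}4 .
\]
Hence every test among the $Q_i$ errs with probability at least $1/4$ under some $Q_i$. For $J\ge4$ this is Fano's inequality. For $J\in\{2,3\}$ it follows from Pinsker's inequality applied to two of the hypotheses. Testing by the function $\theta f_i$ nearest to a given estimator, we obtain
\[
\Mm_n(P)\ge\frac14\cdot\frac{\theta^2\epsilon^2\tau N}4=\frac{\epsilon^4\tau N}{768}\ge\frac{\epsilon^4\rho}{3840}.
\]
This proves the theorem. \qed

\subsection*{Proofs of Technical Lemmas}

\subsubsection*{Proof of Lemma~\ref{lem:sums}}

Put $\zeta=\sum_ig_iv_i$. We apply Minkowski's inequality, which needs $q\le2$, then the hypothesis, then Jensen's inequality for the $\ell_q$ norm:
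\[
\Big(\sum_ih(v_i)^2\Big)^{1/2}\le\Big(\sum_j\Big(\sum_ih_j(v_i)^2\Big)^{q/2}\Big)^{1/q}
\le\beta\Big(\sum_j\big(\E h_j(\zeta)\big)^q\Big)^{1/q}\le\beta\,\E h(\zeta).
\]
This is the claim. \qed

\subsubsection*{Proof of Lemma~\ref{lem:packing}}

We need the following result of Gordon \cite{gordon}. Let $S$ be a nonempty closed subset of the unit sphere of $\R^m$, let $G$ be an $\ell\times m$ standard Gaussian matrix, and let $z\sim N(0,I_m)$. Then
\[
\E\min_{v\in S}|Gv|\ge\frac\ell{\sqrt{\ell+1}}-w(S),\qquad w(S)=\E\max_{v\in S}\ip vz .
\]
For $\ell=\lceil w(S)^2\rceil+1$ the right side is positive. So some linear map of rank at most $w(S)^2+2$ vanishes nowhere on $S$. We also use that the maximum of $J$ centred Gaussians with variances at most $N$ has mean at most $\sqrt{2N\log J}$.

\textbf{Choice of $N$, and part (a).} Let $\Omega$ maximise $\log\det(I+\Omega)$ over the convex hull of $\{uu^\top:u\in K\}$, which is compact. Define
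\[
\Gamma=\Omega(I+\Omega)^{-1},\qquad N=\tr\Gamma>0 .
\]
Then $0\preceq\Gamma\preceq I$ and $I-\Gamma=(I+\Omega)^{-1}$. For $u\in K$, the derivative of the objective in the direction $uu^\top-\Omega$ is nonpositive. This says that
\begin{equation}\label{eq:kw}
u^\top(I-\Gamma)u\le N\qquad\text{for all }u\in K.
\end{equation}
Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $1/2$. Then $\dim V\le2N$ and $I-\Pi_V\preceq2(I-\Gamma)$. Together with \eqref{eq:kw} this proves (a).

\textbf{Part (b) for small $N$.} Suppose $N<144\beta^2$. Since $\tr\Omega\ge N$, some point of $K$ has squared norm at least $N$. Shrinking it gives $u\in K$ with $|u|^2=N$. The points $\pm u$ satisfy (b), because $\epsilon^2N/2<1/18<\log2$. From now on let $N\ge144\beta^2$.

\textbf{The set $K$ is wide.} Write $\Omega=\sum_ia_iy_iy_i^\top$ as a finite convex combination with $y_i\in K$. Put $v_i=\sqrt{a_i}\,(I+\Omega)^{-1}y_i$ and $\zeta=\sum_ig_iv_i$. The covariance of $\zeta$ is $\Gamma(I-\Gamma)$. By Cauchy--Schwarz and cotype,
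\begin{equation}\label{eq:wide}
N=\sum_i\sqrt{a_i}\,\ip{y_i}{v_i}\le\sum_i\sqrt{a_i}\,h_K(v_i)\le\Big(\sum_ih_K(v_i)^2\Big)^{1/2}\le\beta\,\E h_K(\zeta).
\end{equation}

\textbf{Localisation.} Define
\[
K_0=\{u\in K:u^\top\Gamma u\le N\},\qquad\omega=\E h_{K_0}(\Gamma^{1/2}z).
\]
By \eqref{eq:kw}, $|u|^2\le2N$ on $K_0$. We claim that $\omega\ge2\epsilon N$.

Let $S=\{\Gamma^{1/2}u/\sqrt N:u\in K,\ u^\top\Gamma u=N\}$. If $S$ is nonempty then $w(S)\le\omega/\sqrt N$. So there is a linear map $G$ of rank $\ell\le\omega^2/N+2$ that vanishes nowhere on $S$. If $S$ is empty take $G=0$. Put $H=G\Gamma^{1/2}$. Then
\[
K\cap\ker H\subset K_0 .
\]
Indeed, a point of $K\cap\ker H$ outside $K_0$ could be shrunk to give a point of $S$ in $\ker G$.

The set $HK$ is the unit ball of a norm on a space of dimension at most $\ell$. By the volumetric covering bound, there is $\mathcal N\subset K$ with at most $5^\ell$ points such that $HK\subset H\mathcal N+\frac12HK$. Thus for each $u\in K$ there are $y\in\mathcal N$ and $u'\in K$ with $u-y-u'/2\in\ker H$. This vector also lies in $\frac52K$, hence in $\frac52K_0$. We have shown that $K\subset\mathcal N+\frac12K+\frac52K_0$. Taking support functions and rearranging,
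\[
h_K(\zeta)\le2\max_{y\in\mathcal N}\ip y\zeta+5h_{K_0}(\zeta).
\]
By \eqref{eq:kw}, each $\ip y\zeta$ has variance $y^\top\Gamma(I-\Gamma)y\le N$. Moreover $\Gamma^{1/2}z$ has the law of $\zeta$ plus an independent $N(0,\Gamma^2)$ vector, so Jensen's inequality gives $\E h_{K_0}(\zeta)\le\omega$. With \eqref{eq:wide},
\[
\frac N\beta\le2\sqrt{2N\ell\log5}+5\omega\le3.6\sqrt{\omega^2+2N}+5\omega\le9\omega+6\sqrt N .
\]
Since $6\sqrt N\le N/(2\beta)$, we get $\omega\ge N/(18\beta)=2\epsilon N$, as claimed.

\textbf{Packing.} Let $u_1,\dots,u_J$ be a maximal $\epsilon\sqrt N$-separated subset of $K_0$. It is also an $\epsilon\sqrt N$-net of $K_0$. We have $\E|\Gamma^{1/2}z|\le\sqrt N$, and each $\ip{u_i}{\Gamma^{1/2}z}$ has variance at most $N$. Therefore
\[
2\epsilon N\le\omega\le\E\max_i\ip{u_i}{\Gamma^{1/2}z}+\epsilon\sqrt N\,\E|\Gamma^{1/2}z|\le\sqrt{2N\log J}+\epsilon N .
\]
Hence $\log J\ge\epsilon^2N/2>0$, which proves (b). \qed

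\section{Proof of Theorem~\ref{thm:main}: Risk of Filtered SALSA}\label{app:upper}

The lower bound in (i) is Theorem~\ref{thm:cotype}. For the upper bound in (i), take an orthonormal basis $(\phi_a)$ of a subspace $V$ and estimate $\ip{f_*}{\phi_a}_P$ by $n^{-1}\sum_iY_i\phi_a(X_i)$. Each estimate is unbiased with variance at most $(\sigma^2+\kappa B^2)/n$. The resulting series estimator has risk at most $\|f_*-\Pi_Vf_*\|_P^2+(\sigma^2+\kappa B^2)\dim V/n$. Optimising over $V$ proves (i). It remains to prove the first inequality in \eqref{eq:main}.

\subsection{Set up}

Let $\xi_x=k(x,\cdot)$ and $\Sigma=\E[\xi_X\otimes\xi_X]$. Fix $\lambda>0$, which enters only the analysis. Let $\Lambda\ge1$ be any almost sure upper bound on $\ip{\xi_X}{(\Sigma+\lambda)^{-1}\xi_X}_\Hc$. The choice $\Lambda=\max(1,\kappa/\lambda)$ is always valid. The next lemma is standard and is proved below.

\begin{lemma}\label{lem:norms}
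There is an event $\mathcal E$, determined by $X_1,\dots,X_n$, with $\mathbb P(\mathcal E^c)\le16\Lambda e^{-n/(10\Lambda)}$, on which every $g\in\Hc$ satisfies
\[
\|g\|_n^2\le\tfrac32\big(\|g\|_P^2+\lambda\|g\|_\Hc^2\big),\qquad\|g\|_P^2\le2\|g\|_n^2+\lambda\|g\|_\Hc^2 .
\]
\end{lemma}

\subsection{Error at the Sample Points}

The fitted vector in \eqref{eq:est} is the projection of $\hat WY$ on a closed convex set containing $\mathbf f_*$. Since $\hat W$ depends only on the covariates,
\begin{equation}\label{eq:insample}
\E\big[\|\hat f-f_*\|_n^2\,\big|\,X_1^n\big]\le\tfrac1n\E\big[|\hat WY-\mathbf f_*|^2\,\big|\,X_1^n\big]\le\Phi(\hat W).
\end{equation}
For $v\in L^2(P)$, let $Rv$ minimise $\Psi_v(g)=\|g-v\|_P^2+\lambda\|g\|_\Hc^2$ over $\Hc$. The map $R$ is linear. Expanding $\Psi_v$ around its minimiser gives, for $f\in\Hc$,
\[
\|f-Rv\|_P^2+\lambda\|f-Rv\|_\Hc^2=\Psi_v(f)-\Psi_v(Rv)\le\|f-v\|_P^2+\lambda\|f\|_\Hc^2 .
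\]
Fix a finite dimensional $V\subset L^2(P)$ and take $v=\Pi_Vf$. On $\mathcal E$, every $f\in\F$ then satisfies
\[
\|f-R\Pi_Vf\|_n^2\le\tfrac32\big(\|f-\Pi_Vf\|_P^2+\lambda B^2\big).
\]
Now compare $\hat W$ with the orthogonal projection of $\R^n$ on $\{\mathbf g:g\in RV\}$, whose rank is at most $\dim V$. Taking the infimum over $V$ gives
\begin{equation}\label{eq:phi}
\Phi(\hat W)\le\tfrac32\big(\rho_n(P)+\lambda B^2\big)\qquad\text{on }\mathcal E .
\end{equation}

\subsection{Error under the Design}

We always have $\|\hat f-f_*\|_\Hc\le2B$, and hence $\|\hat f-f_*\|_P^2\le4\kappa B^2$. We use this bound on $\mathcal E^c$. On $\mathcal E$ we use Lemma~\ref{lem:norms}, \eqref{eq:insample} and \eqref{eq:phi}. The result is
\begin{equation}\label{eq:refined}
\Risk(\hat f,P)\le3\rho_n(P)+7\lambda B^2+64\,\kappa B^2\Lambda e^{-n/(10\Lambda)}\qquad\text{for every }\lambda>0 .
\end{equation}
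Take $\lambda=20\kappa\log(en)/n$. If $\lambda>\kappa$, then \eqref{eq:main} follows from the trivial bound $4\kappa B^2$. Otherwise take $\Lambda=\kappa/\lambda\le n/20$. The last term of \eqref{eq:refined} is then at most $64\kappa B^2(n/20)(en)^{-2}\le4\kappa B^2/n$, and \eqref{eq:main} follows. \qed

\subsection*{Proof of Lemma~\ref{lem:norms}}

We use Bernstein's inequality with intrinsic dimension \cite[Theorem 7.7.1]{tropp}. It extends to Hilbert--Schmidt operators by finite dimensional approximation \cite{minsker}. Let $Z_i$ be independent, centred and self-adjoint, with $\|Z_i\|\le\Lambda$ and $\sum_i\E Z_i^2\preceq\mathsf V$. Then for $x\ge\|\mathsf V\|^{1/2}+\Lambda/3$,
\[
\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>x\Big)\le8\,\frac{\tr\mathsf V}{\|\mathsf V\|}\exp\Big(-\frac{x^2/2}{\|\mathsf V\|+\Lambda x/3}\Big).
\]
Put $\eta_i=(\Sigma+\lambda)^{-1/2}\xi_{X_i}$, $\mathsf C=\E[\eta_i\otimes\eta_i]$ and $Z_i=\eta_i\otimes\eta_i-\mathsf C$. Then $0\preceq\mathsf C\preceq I$, $\tr\mathsf C\le\Lambda$, $\|Z_i\|\le\Lambda$ and $\E Z_i^2\preceq\Lambda\mathsf C$. Obtain $\mathsf C'$ from $\mathsf C$ by raising one top eigenvalue to one, and take $\mathsf V=n\Lambda\mathsf C'$. Thus $\|\mathsf V\|=n\Lambda$ and $\tr\mathsf V/\|\mathsf V\|\le2\Lambda$.

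Let $\mathcal E=\{\|\sum_iZ_i\|\le n/2\}$. If $n\ge9\Lambda$, then $x=n/2$ is admissible and $\mathbb P(\mathcal E^c)\le16\Lambda e^{-3n/(28\Lambda)}$, which suffices. If $n<9\Lambda$, the claimed probability bound exceeds one. On $\mathcal E$ we have $\big|\|g\|_n^2-\|g\|_P^2\big|\le\frac12(\|g\|_P^2+\lambda\|g\|_\Hc^2)$ for all $g\in\Hc$, which gives both inequalities. \qed

\section{Proof of Theorem~\ref{thm:price}: The Price of an Unknown Design}\label{app:price}

We use a change of measure, as in classical lower bounds for adaptation \cite{bl}. Put $b=64C$ and $a=1/(8\log(2b)+4)$. Choose a power of two $D$ such that $\eta=b/D$ satisfies
\[
\frac{a\log n}{2n}<\eta\le\frac{a\log n}n .
\]
For large $n$ we have $\eta<1/4$ and $D\le n$. Let $\X=[-1,1]^D$, $k_j(x,x')=x_jx_j'$, $B^2=1/D$ and $\sigma=1$, so that $\kappa B^2=1$.

Let $z_1,\dots,z_D\in\{\pm1\}^D$ be the rows of a Hadamard matrix. The function $f_i(x)=\ip{z_i}x/D$ lies in $\F_\infty$. It equals one at $z_i$ and zero at the other rows. Let $P_0$ be uniform on the rows, let $f_0=0$, and let $P_i=(1-\eta)P_0+\eta\delta_{z_i}$ for $i\ge1$.

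Every $f\in\F_2$ satisfies $\sum_if(z_i)^2\le1$. Taking $V=\mathrm{span}(f_i)$ in \eqref{eq:rho} gives $\rho_n(P_i)\le1/D+1/n\le2/D$ for $0\le i\le D$. By Theorem~\ref{thm:main}(i),
\[
C\,\Mm_n(P_i)\le4C/D=\eta/16 .
\]
It therefore suffices to show that $\Risk(\tilde f,P_i)\ge\eta/8$ for some $i$. The theorem then holds with $c_C=a/32$.

Suppose not. Let $Q_i$ be the law of the sample under $P_i$ and $f_i$ with standard Gaussian noise. For $i\ge1$ let $A_i=\{\tilde f(z_i)\ge1/2\}$. The risk under $Q_i$ is at least $\eta\,Q_i(A_i^c)/4$, so $Q_i(A_i)\ge1/2$ for every $i\ge1$. The risk under $Q_0$ is at least $\sum_iQ_0(A_i)/(4D)$, so $Q_0(A_i)\le\eta$ for some $i\ge1$. For this $i$, the data processing inequality gives
\[
\mathrm{KL}(Q_i\|Q_0)\ge\tfrac12\log(1/\eta)-\log2=\big(\tfrac12-o(1)\big)\log n .
\]
On the other hand, $z_i$ has mass $m\le2\eta$ under $P_i$, and the other rows have less mass under $P_i$ than under $P_0$. Hence
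\[
\mathrm{KL}(Q_i\|Q_0)\le nm\big(\log(Dm)+\tfrac12\big)\le n\eta\big(2\log(2b)+1\big)\le\tfrac14\log n .
\]
This is a contradiction for large $n$. \qed

\section{Proof of Theorem~\ref{thm:rates}: Explicit Rates}\label{app:rates}

\textbf{Parts (i)--(iii).} In $L^2(P)$, the class $\F_2$ is an ellipsoid with squared semi-axes $B^2\mu_\ell$. So \eqref{eq:rho} equals $\bar\rho_n(P)$ for $\F_2$, and is no larger for $\F_p$. Let $r$ be the number of $\mu_\ell$ exceeding $\lambda$. Then $\mu_{r+1}\le\lambda$. Since $T\succeq T_j$,
\[
\frac r2\le\tr T(T+\lambda)^{-1}=\sum_j\tr T_j(T+\lambda)^{-1}\le\gamma(\lambda).
\]
This proves (i).

In case (ii), $\gamma(\lambda)\le M\int_0^\infty(1+\lambda x^{2s/d})^{-1}dx=C_{s/d}M\lambda^{-d/(2s)}$. Take $\lambda=(\sigma^2M/(nB^2))^{2s/(2s+d)}$.

In case (iii), take $\lambda=1/n$ and $\ell_0=\sqrt{\log(e+an)/\alpha}$. Each component contributes at most $\ell_0+\sum_{\ell>\ell_0}e^{-\alpha(\ell-\ell_0)^2}\le\ell_0+C_\alpha$ to $\gamma(\lambda)$.

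\textbf{Part (iv).} We use the Gaussian rounding behind the little Grothendieck inequality and Nesterov's $\pi/2$ theorem \cite{nesterov}.

\begin{lemma}\label{lem:round}
Let $F=(F_1,\dots,F_M)$ be a square integrable random element of a finite dimensional orthogonal sum. There is a random element $\tilde F$ such that $\|\tilde F_j\|^2=\E\|F_j\|^2$ almost surely for each $j$, and $\E[\tilde F\otimes\tilde F]\succeq\frac2\pi\E[F\otimes F]$.
\end{lemma}

\begin{proof}
Let $G$ be a centred Gaussian vector with covariance $\E[F\otimes F]$. Write $G_j=\sum_as_{ja}g_{ja}e_{ja}$, with $(e_{ja})_a$ orthonormal and the $g_{ja}$ jointly Gaussian of unit variance. Put $\tilde F_j=\sum_as_{ja}\,\mathrm{sign}(g_{ja})e_{ja}$, which has the required norm. Each variable $\mathrm{sign}(g_{ja})-\sqrt{2/\pi}\,g_{ja}$ is uncorrelated with $G$. So $\tilde F$ is $\sqrt{2/\pi}\,G$ plus an uncorrelated vector.
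\end{proof}

Fix $V$ and let $\delta^2=\sup_{f\in\F_p}\|f-\Pi_Vf\|_P^2$. Let $\mathsf U$ be the unitary operator on $L^2(P)$ induced by a uniformly random permutation of the coordinates. For $f\in\F_2$, the function $\mathsf Uf$ has a decomposition $(F_j)$ that takes finitely many values and satisfies $\E\|F_j\|_{\Hc_j}^2\le B^2/M$ for each $j$. The sum of the rounded components in Lemma~\ref{lem:round} lies in $\F_\infty\subset\F_p$. With $\bar\Pi=\E[\mathsf U^*\Pi_V\mathsf U]$, we obtain
\[
\ip f{(I-\bar\Pi)f}_P=\E\|(I-\Pi_V)\mathsf Uf\|_P^2\le\tfrac\pi2\delta^2 .
\]
Note that $0\preceq\bar\Pi\preceq I$ and $\tr\bar\Pi=\dim V$. Let $V'$ be spanned by the eigenvectors of $\bar\Pi$ with eigenvalue above $1/2$. Then $\dim V'\le2\dim V$, and $\|f-\Pi_{V'}f\|_P^2\le\pi\delta^2$ for all $f\in\F_2$. Thus $\bar\rho_n(P)\le\pi\delta^2+2\sigma^2\dim V/n$. Taking the infimum over $V$ proves (iv). \qed

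\textbf{Verification of \eqref{eq:example}.} The design is exchangeable, so $\rho_n(P)\asymp\bar\rho_n(P)$. Distinct frequencies are uncorrelated because $U$ is uniform. At frequency $\nu$, the $D$ features have covariance $\nu^{-4}((1-c_\nu)I+c_\nu\mathbf 1\mathbf 1^\top)$, where $c_\nu=e^{-4\pi^2\nu^2t^2}$. The squared semi-axes of $\F_2$ therefore form two families indexed by $\nu\ne0$:
\[
D\nu^{-4}\big(1+(D-1)c_\nu\big)\ \text{ once},\qquad
D\nu^{-4}(1-c_\nu)\asymp D\min(\nu^{-4},t^2\nu^{-2})\ \text{ with multiplicity }D-1 .
\]
For a decreasing sequence $(\alpha_r)$, the quantity $\min_{r\ge0}(\alpha_{r+1}+r/n)$ is within a factor two of $\max_{r\ge1}\min(\alpha_r,r/n)$. For a union of two families, it lies between the maximum and the sum of their separate values.

The value for the second family is of order $D\min\{t^2,(t/n)^{2/3},n^{-4/5}\}$. The value for the first is $O(D^{2/5}n^{-4/5})$, and it has this order when $t\le(D^2n)^{-1/5}$. For larger $t$, the second value is at least of order $D^{11/15}n^{-4/5}$ and dominates. The term $t^2$ is below $(t/n)^{2/3}$ only when $t\le n^{-1/2}$. In that case $D(t/n)^{2/3}\le D/n\le D^{2/5}n^{-4/5}$, so $t^2$ may be dropped from the minimum.

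Hence $\rho_n(P)$ has the order stated in \eqref{eq:example}. Finally, $\kappa B^2\log(en)/n\le3D^2\log(en)/n=O(D^{2/5}n^{-4/5})$ for $D\le n^{1/9}$. Theorem~\ref{thm:main} now gives \eqref{eq:example}. \qed

\end{document}
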